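\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}
\usepackage{url}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\CR}{\mathcal{C}_{\mathcal{R}}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\true}{\mathit{tt}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\ran}{\mathit{ran}}
\newcommand{\Var}[1]{\llbracket #1 \rrbracket^{W}}

\begin{document}
\mainmatter

\title{A Short Correctness Proof for Variant Satisfiability with
Predicates and Negative Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Variant Satisfiability with Predicates}
\institute{}
\maketitle

\begin{abstract}
Variant satisfiability decides quantifier-free formulas in the initial
algebras of an infinite class of equational theories. Guti\'errez and
Meseguer extended it to user-defined predicates. They assume the
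\emph{finite variant property}, finitary unification for the structural
axioms, a protected OS-\emph{compact} subtheory of constructors, and
finitely many \emph{negative patterns} describing where each predicate
fails. We give a short, self-contained proof that their three-step
procedure is correct under their hypotheses. The patterns define each
negated predicate by an existential formula, so the step that eliminates
predicates is a unification step. One lifting lemma, read off the
definition of variant, then justifies both this step and the final
consistency test. The procedure presupposes that user-defined predicates
are compared only with the constant ``true''. We also show how to put
any quantifier-free formula in a form that guarantees this.
\end{abstract}

\section{Introduction}

The data types in a formal specification are chosen by its author, and
need not be among those built into an SMT solver. Theory-generic
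decision procedures address this mismatch by covering a whole class of
theories at once. A single correctness argument then supports every
theory in the class, so it is worth having one that is easy to check.

Meseguer's variant satisfiability \cite{varsat} is such a procedure. It
applies to equational theories presented by convergent rewrite rules
modulo axioms $B$ with finitary unification, and rests on two further
hypotheses. The \emph{finite variant property} (FVP) \cite{fvp} says
that the normal forms of all instances of a term are described by
finitely many terms, its most general \emph{variants}.
OS-\emph{compactness} of the constructors says, roughly, that finitely
many disequalities over infinite sorts have a common solution unless one
of them has provably equal sides.

Predicates can destroy compactness. A predicate $p$ is encoded as a
function that rewrites to a constant $\true$ where it holds. On the
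natural numbers, no disequality in
\begin{equation}\label{tri}
(n>m)\neq\true \;\wedge\; (m>n)\neq\true \;\wedge\; n\neq m
\end{equation}
has provably equal sides, and yet the conjunction has no solution.
Guti\'errez and Meseguer \cite{GM} therefore require compactness only of
the remaining constructors, and ask for \emph{negative patterns} listing
the false instances of each user-defined predicate. Their procedure
solves the equations of a quantifier-free (QF) formula, eliminates the
literals $p(\bar t)\neq\true$, and tests what is left for consistency.
Their main result \cite[Theorem~3]{GM} is that, under these hypotheses,
it decides satisfiability in the initial algebra.

This paper proves that result, for the same procedure and in the
order-sorted setting, from two observations: (i) the negative patterns
make $p(\bar t)\neq\true$ equivalent to a disjunction of constrained
\emph{equations}, so eliminating a predicate is a case of solving an
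equation; and (ii) a normalized solution, paired with the value it gives
to a term, \emph{is} a variant of that term, and so is an instance of
one that the procedure computes. Three short lemmas and about a page of
argument suffice. We do not invoke the predicate-free result of
\cite{varsat}, the decidability theorem for compact theories
\cite[Theorem~2]{GM}, the constructor variant lemma \cite[Lemma~1]{GM},
or the strengthened completeness of variant unifiers recalled in
\cite[Section~2]{GM}. The proof of \cite{GM} is deferred to the report
\cite{GMreport}, whose text we were unable to consult. Our comparison is
thus with the apparatus of the published paper, and is not line by line.

The procedure of \cite{GM} has no case for a literal such as
$p(x)\neq p(y)$. We prove it correct wherever it is defined, and then
give a small translation that puts every QF formula within its scope.

Section~\ref{prelims} fixes notation. Section~\ref{lifting} proves the
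lifting lemma and recalls compactness. Section~\ref{main} states the
hypotheses and the procedure and proves the theorem.
Section~\ref{related} discusses related work and concludes.

\section{Order-Sorted Rewriting, Unification, and Variants}
\label{prelims}

We work in order-sorted (OS) algebra \cite{osa}, with finite signatures
and non-empty sorts. By a \emph{symbol} we mean a family of
subsort-overloaded operators. As in \cite[Section~2]{GM}, a
\emph{predicate} is a symbol whose result sort is an extra sort $\Pred$.
This sort has an irreducible constant $\true$, is unrelated to the other
sorts, and is not an argument sort of any symbol. We call the other
sorts \emph{data sorts}. Thus predicates and variables of sort $\Pred$
occur only at the root of terms of sort $\Pred$.

Substitutions are written on the right, and $\ran(\sigma)$ is the set of
variables in the terms $x\sigma$ with $x\in\dom(\sigma)$. A
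\emph{ground} substitution gives a ground value to every variable. A
conjunction of literals is treated as a term, with $=$, $\neq$ and
$\wedge$ as free symbols outside the signature. The empty conjunction is
true.

\begin{definition}
A triple $\cR=(\Sigma,B,R)$ is a \emph{decomposition} of $(\Sigma,E)$
if: (i) $E$ consists of the axioms $B$ and the rules $R$ read as
equations; (ii) the two sides of each axiom are linear and have the same
variables; (iii) each rule $l\to r$ is sort-decreasing, $l$ is not a
variable, and $\vars(r)\subseteq\vars(l)$; and (iv) the relation
$\to_{R,B}$, which replaces a subterm $B$-equal to $l\sigma$ by
$r\sigma$, is terminating, confluent modulo $B$, and \emph{strictly
coherent}: if $u\to_{R,B}v$ and $u=_B u'$, then $u'\to_{R,B}v'$ for some
$v'=_B v$.
\end{definition}

We write $t!$ for a normal form of $t$, and call a substitution
\emph{normalized} if its values are irreducible. Reducibility is
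preserved by instantiation and, by strict coherence, by $B$-equality.

\begin{theorem}[Church--Rosser \cite{JK,coherence}]\label{cr}
If $\cR$ is a decomposition of $(\Sigma,E)$, then $u=_E v$ iff
$u!=_B v!$.
\end{theorem}

The $B$-classes of irreducible ground terms therefore form an initial
algebra of $(\Sigma,E)$, the \emph{canonical term algebra} $\CR$. A
\emph{solution} of a QF formula $\varphi$ is a ground substitution
$\gamma$ with $\CR\models\varphi\gamma$, and $\varphi$ is
\emph{satisfiable} if it has one. Being a solution depends only on the
$E$-classes of the values on $\vars(\varphi)$, so solutions can be
normalized.

\begin{definition}
A decomposition $\cR_0=(\Omega,B_0,R_0)$ contained in $\cR$, with the
same sorts, is a (protected) \emph{constructor decomposition} of $\cR$
if every irreducible ground $\Sigma$-term is an $\Omega$-term and, on
$\Omega$-terms, equality modulo the axioms and irreducibility are the
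same in $\cR_0$ as in $\cR$.
\end{definition}

Let $G$ be a conjunction of equations and $W\supseteq\vars(G)$ a finite
set. A set of $E$-unifiers of $G$ is \emph{complete away from $W$} if
its members have domain $\vars(G)$ and range disjoint from $W$, and
every $E$-unifier $\gamma$ of $G$ satisfies $\gamma=_E\alpha\delta$ on
$W$ for some member $\alpha$ and some $\delta$. If $\gamma$ is ground,
we can make $\delta$ ground by instantiating it further.

\begin{definition}[\cite{fvp,folding}]
A \emph{variant} of $t$ is a pair $(u,\theta)$ with $\theta$ normalized,
$\dom(\theta)\subseteq\vars(t)$, and $u=_B(t\theta)!$. A set of variants
of $t$ is \emph{complete} if for each variant $(v,\gamma)$ of $t$ it has
a member $(u,\theta)$ such that, for some $\rho$, $u\rho=_B v$ and
$\theta\rho=_B\gamma$ on $\vars(t)$. The decomposition is \emph{FVP} if
every term has a finite complete set of variants.
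\end{definition}

Suppose $\cR$ is FVP and $B$ has a finitary unification algorithm. For
each term or conjunction $t$ and finite $W\supseteq\vars(t)$, folding
variant narrowing computes a finite complete set $\Var{t}$ of variants
with $\dom(\theta)=\vars(t)$ and $\ran(\theta)\cap W=\emptyset$. It also
computes a finite set $\mathit{VarUnif}^W_E(G)$ of $E$-unifiers that is
complete away from $W$ \cite{folding,varsat}. These are subroutines of
the procedure, and we use only the properties just listed.

Equations are removed from a formula as follows.

\begin{lemma}\label{solve}
Let $G$ be a conjunction of equations and $\psi$ a QF formula, both with
variables in $W$. Let $U$ be a set of $E$-unifiers of $G$ such that each
normalized solution of $G\wedge\psi$ is $E$-equal on $W$ to
$\sigma\delta$, for some $\sigma\in U$ and ground $\delta$. Then
$G\wedge\psi$ is satisfiable iff $\psi\sigma$ is satisfiable for some
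$\sigma\in U$.
\end{lemma}

\begin{proof}
For $\sigma\in U$ and ground $\delta$, the substitution $\sigma\delta$
always solves $G$. Hence it solves $G\wedge\psi$ iff $\delta$ solves
$\psi\sigma$. \qed
\end{proof}

\section{Lifting to Constructor Variants, and OS-Compactness}
\label{lifting}

Say that a term \emph{mentions} a set $\Gamma$ of symbols if it contains
one of them, and is \emph{$\Gamma$-free} otherwise. The two sides of an
axiom have the same variables, so the context and the substitution of a
$B$-step contribute the same symbols before and after the step. This
gives the following invariant.
\begin{quote}
$(\ast)$ If each axiom mentions $\Gamma$ on both sides or on neither,
then a term $B$-equal to a $\Gamma$-free term is $\Gamma$-free.
\end{quote}
Call a variant $(u,\theta)$ a \emph{constructor variant} if $u$ is built
from constructors and variables.

\begin{lemma}[Lifting]\label{lift}
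Let $\cR$ be an FVP decomposition on $\Sigma=\Omega\uplus\Delta$ with a
constructor decomposition on $\Omega$, and suppose each axiom mentions
$\Delta$ on both sides or on neither. For each term or conjunction $t$
and normalized ground $\gamma$, there are a constructor variant
$(u,\theta)\in\Var{t}$ and a normalized ground $\rho$ with
\[
u\rho=_B(t\gamma)! \qquad\text{and}\qquad
\theta\rho=_B\gamma \ \text{ on } W.
\]
\end{lemma}

\begin{proof}
The pair $((t\gamma)!,\gamma|_{\vars(t)})$ is a variant of $t$. By
completeness there are $(u,\theta)\in\Var{t}$ and $\rho$ with
$u\rho=_B(t\gamma)!$ and $\theta\rho=_B\gamma$ on $\vars(t)$. The values
of $\rho$ on $\ran(\theta)$ are subterms of terms
$x\theta\rho=_B x\gamma$, so they are ground and irreducible. Redefine
$\rho$ to agree with $\gamma$ outside $\ran(\theta)$. Both displayed
equalities then hold, since $\vars(u)\subseteq\ran(\theta)$ and
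$\ran(\theta)\cap W=\emptyset$. Finally, $(t\gamma)!$ is $\Delta$-free,
so by $(\ast)$ the same is true of $u\rho$, and hence of $u$. \qed
\end{proof}

A conjunction of disequalities is \emph{$E$-consistent} if none of them
has $E$-equal sides. A sort is \emph{finite} if it has finitely many
ground terms modulo $E$.

\begin{definition}[\cite{comon,varsat}]
An OS theory $(\Omega,E)$ is \emph{OS-compact} if: (i) one can determine
its finite sorts and compute a representative of each of their elements;
(ii) $=_E$ is decidable and $E$ has a finitary unification algorithm;
and (iii) every $E$-consistent conjunction of disequalities whose
variables all have infinite sorts is satisfiable in the initial algebra.
\end{definition}

\section{QF Satisfiability with User-Defined Predicates}
\label{main}

Let $\Sigma=\Delta\uplus\Omega_c\uplus\Pi$, with $\true\in\Omega_c$, and
put $\Omega=\Omega_c\uplus\Pi$. Fix an FVP decomposition
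$\cR=(\Sigma,B,R_\Delta\uplus R_c\uplus R_\Pi)$ of $(\Sigma,E)$, where
$B=B_\Delta\uplus B_c$. We assume the following conditions from
\cite[Section~4]{GM}.
\begin{enumerate}
\item[(1)] $(\Omega,B_c,R_c\uplus R_\Pi)$ is a constructor decomposition
of $\cR$. The symbols in $\Pi$ are predicates, and the rules in $R_\Pi$
have the form $p(\bar u)\to\true$ with $p\in\Pi$. The axioms $B$ have a
finitary unification algorithm, and both sides of each axiom in
$B_\Delta$ are non-variable $\Delta$-terms.
\item[(2)] $\cR_c=(\Omega_c,B_c,R_c)$ is a constructor decomposition of
$\cR'=(\Delta\uplus\Omega_c,B,R_\Delta\uplus R_c)$, and its equational
theory $(\Omega_c,E_c)$ is OS-compact.
\item[(3)] Each $p\in\Pi$ comes with finitely many \emph{negative
patterns} $C_j\Rightarrow p(\bar v_j)\neq\true$. Here $\bar v_j$ is a
tuple of $\Omega_c$-terms, and $C_j$ is a conjunction of
$\Omega_c$-disequalities with variables in $Y_j=\vars(\bar v_j)$. A
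ground term $p(\bar s)$ is irreducible iff
$p(\bar s)=_B p(\bar v_j)\rho$ for some $j$ and some normalized solution
$\rho$ of $C_j$.
\end{enumerate}
Condition (3) is the second of the two equivalences that \cite{GM}
imposes on the patterns; we do not need the first. It is also assumed in
\cite{GM} that $\Pred$ is not a finite sort of $\cR_c$. We need this
only for formulas with variables of sort $\Pred$.

\begin{example}\label{nat}
The following is a fragment of the running example of \cite{GM}. Let
$\Omega_c=\{0,1,+,\true\}$, where $+$ is associative and commutative
with identity $0$. This theory is OS-compact \cite{varsat}. Take
$\Delta=\emptyset$ and $\Pi=\{>\}$, with the single rule
$(n+m+1>n)\to\true$. Conditions (1)--(3) hold with the single negative
pattern $(x>x+y)\neq\true$, whose constraint is empty.
\end{example}

By (1), Lemma~\ref{lift} applies to $\cR$. By (2), no axiom mentions
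$\Pi$, so $(\ast)$ applies to every subset of $\Pi$ as well as to
$\Delta$. The next lemma collects what we need about predicates.

\begin{lemma}\label{pred}
Assume (1)--(3), and let $p\in\Pi$.
\begin{enumerate}
\item[(a)] A $\Pi$-free term has a $\Pi$-free normal form. Two
$\Omega_c$-terms are $E$-equal iff they are $E_c$-equal.
\item[(b)] A rewrite step at the root of $p(\bar s)$ yields $\true$. If
the terms $\bar s$ are irreducible, then $p(\bar s)\neq_E\true$ iff
$p(\bar s)$ is irreducible.
\item[(c)] If $\bar t$ shares no variable with the patterns of $p$, then
\[
\CR\models\; p(\bar t)\neq\true \;\Leftrightarrow\;
\bigvee_j \exists Y_j\,\bigl(p(\bar t)=p(\bar v_j)\wedge C_j\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By $(\ast)$, no rule of $R_\Pi$ applies to a $\Pi$-free term, so
such terms rewrite in $\cR$ as they do in $\cR'$. By (2), the
$\cR_c$-normal forms of $\Omega_c$-terms are then also $\cR$-normal
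forms, and $=_B$ agrees with $=_{B_c}$ on them. Now apply
Theorem~\ref{cr} to $\cR$ and $\cR_c$.

(b) If $p(\bar s)=_B l\sigma$ for a rule $l\to r$, then $l\sigma$
contains $p$ by $(\ast)$, necessarily at the root. As $l$ is not a
variable, the rule is in $R_\Pi$ and $r=\true$. For irreducible
$\bar s$, therefore, $p(\bar s)$ either rewrites to $\true$ or is
irreducible. In the second case $p(\bar s)\neq_E\true$, by $(\ast)$ and
Theorem~\ref{cr}.

(c) Let $\bar s$ be the normalized values of $\bar t$ under an
assignment. If $p(\bar s)\neq_E\true$, then $p(\bar s)$ is irreducible
by (b), and (3) gives the right-hand side. Conversely, if $\rho$ is a
normalized solution of $C_j$, then $p(\bar v_j)\rho$ is irreducible by
(3), and so is not $E$-equal to $\true$ by (b). \qed
\end{proof}

\noindent{\bf The Procedure of Guti\'errez and Meseguer.}
The input is put in disjunctive normal form. Each disjunct $G\wedge D$,
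with equations $G$ and disequalities $D$, goes through the steps below,
and the input is accepted iff some resulting conjunction is. Literals
are read up to symmetry, and conjunctions recognized as unsatisfiable
may be dropped at any time. At each step the patterns are renamed apart
from the current conjunction, and $W$ contains the variables of both.
\begin{enumerate}
\item {\bf Unification.} Replace $G\wedge D$ by the conjunctions
$(D\alpha)!$ for $\alpha\in\mathit{VarUnif}^W_E(G)$.

\item {\bf $\Pi$-Elimination.} While a conjunction mentions $\Pi$, write
it as $p(\bar t)\neq\true\wedge D$ with $p\in\Pi$, and replace it by all
the conjunctions
\[
(C_j\wedge D)\theta\alpha .
\]
Here $j$ ranges over the patterns of $p$, the pair
$(p(\bar t'),\theta)$ over the constructor variants in $\Var{p(\bar t)}$
with root $p$, and $\alpha$ over a finite set of $B_c$-unifiers of
$p(\bar t')=p(\bar v_j)$ that is complete away from
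$W\cup\ran(\theta)$.\footnote{By $(\ast)$ and (1), the $\Delta$-free
members of a complete set of $B$-unifiers form such a set.}

\item {\bf Constructor Variants and Finite Sorts.} For a $\Pi$-free
conjunction $D$, take each $(F,\theta)\in\Var{D}$ in which $F$ is an
$\Omega_c$-conjunction.\footnote{These variants may be computed in $\cR$
or in $\cR'$. The proof lifts only $\Pi$-free instances of $D$, on which
the two theories rewrite identically.} Take each $\tau$ that maps the
variables of $F$ whose sorts are finite in $\cR_c$ to irreducible
representatives. Accept $D$ iff some $F\tau$ is irreducible and
$B_c$-consistent.
\end{enumerate}
Step~2 takes for granted that a conjunction mentioning $\Pi$ has a
literal $p(\bar t)\neq\true$. Where this fails the procedure is
undefined, and we call the run \emph{stuck}. Proposition~\ref{plain}
below shows how to avoid stuck runs.

\begin{example}
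Run the procedure on formula~(\ref{tri}) in the theory of
Example~\ref{nat}. Up to renaming, the first elimination sets
$n\mapsto x$ and $m\mapsto x+y$, and leaves
$(x+y>x)\neq\true\wedge x\neq x+y$. The second unifies $x+y>x$ with
$x'>x'+y'$, which forces $y\mapsto 0$ and leaves $x\neq x+0$. Step~3
rejects this, so the order is total.
\end{example}

\begin{theorem}[{\cite[Theorem~3]{GM}}]\label{correct}
Let $\cR$ be an FVP decomposition satisfying (1)--(3), and let $\varphi$
be a QF $\Sigma$-formula. If $\varphi$ has variables of sort $\Pred$,
assume that $\Pred$ is infinite in $\cR_c$. Then every run of the
procedure on $\varphi$ is finite and, unless it is stuck, accepts iff
$\varphi$ is satisfiable in $\CR$.
\end{theorem}

\begin{proof}
Each step makes finitely many choices. In Step~2, $C_j$ is $\Pi$-free
and $\theta\alpha$ binds only variables of data sorts, so each iteration
removes an occurrence of a symbol of $\Pi$ and adds none. Runs are
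therefore finite. It remains to show that Steps~1 and~2 replace a
conjunction by an equisatisfiable disjunction, and that Step~3 accepts
exactly the satisfiable conjunctions.

\smallskip
\emph{Step 1} is Lemma~\ref{solve} with $U=\mathit{VarUnif}^W_E(G)$,
since $D\alpha$ and $(D\alpha)!$ have the same solutions.

\smallskip
\emph{Step 2} is also a case of Lemma~\ref{solve}. By
Lemma~\ref{pred}(c), $p(\bar t)\neq\true\wedge D$ is satisfiable iff,
for some $j$, so is
\begin{equation}\label{unfolded}
p(\bar t)=p(\bar v_j)\;\wedge\;(C_j\wedge D).
\end{equation}
Fix $j$, and let $U$ consist of the substitutions $\theta\alpha$
computed for it. They are $E$-unifiers of the equation, because
\[
p(\bar t)\theta\alpha \;=_E\; p(\bar t')\alpha \;=_B\;
p(\bar v_j)\alpha \;=\; p(\bar v_j)\theta\alpha .
\]
Let $\gamma$ be a normalized solution of formula~(\ref{unfolded}). As
$\gamma$ solves $C_j$, condition (3) makes $p(\bar v_j)\gamma$
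irreducible, and hence $B$-equal to $(p(\bar t)\gamma)!$. Lemma~\ref{lift}
gives a constructor variant $(u,\theta)\in\Var{p(\bar t)}$ and a
normalized ground $\rho$ with $\theta\rho=_B\gamma$ on $W$ and
\[
u\rho \;=_B\; p(\bar v_j)\gamma \;=_B\; p(\bar v_j)\theta\rho
\;=\; p(\bar v_j)\rho .
\]
By $(\ast)$, $u\rho$ contains $p$. The variables of $u$ occur in
$\bar t\theta$ and so have data sorts; hence $u$ has root $p$. All
values of $\rho$ are $\Omega$-terms, so $\rho$ is a $B_c$-unifier of
$u=p(\bar v_j)$. Thus $\rho=_B\alpha\delta$ on $W\cup\ran(\theta)$ for
one of the computed $\alpha$ and a ground $\delta$. It follows that
$\gamma=_B\theta\alpha\delta$ on $W$, as Lemma~\ref{solve} requires.

\smallskip
\emph{Step 3.} Suppose $F\tau$ passes the test. It is $E_c$-consistent
by Theorem~\ref{cr}, and its variables have infinite sorts. By
compactness it has a solution $\delta$ modulo $E_c$, which is a solution
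in $\CR$ by Lemma~\ref{pred}(a). Since $F=_B(D\theta)!$, the
substitution $\theta\tau\delta$ solves $D$.

Conversely, let $\gamma$ be a normalized solution of $D$. We may assume
that $D\gamma$ is $\Pi$-free. This is automatic unless $D$ has a
variable $x$ of sort $\Pred$. In that case $\varphi$ has one too, so
$\Pred$ is infinite in $\cR_c$. As $x$ occurs only as a whole side of a
disequality, we can reset $x\gamma$ to an irreducible ground
$\Omega_c$-term that differs modulo $E$ from the finitely many values of
the opposite sides. Do this for each such $x$ in turn.

Lemma~\ref{lift} gives $(F,\theta)\in\Var{D}$ and a normalized ground
$\rho$ with $F\rho=_B(D\gamma)!$. By Lemma~\ref{pred}(a) and $(\ast)$,
$F\rho$ is an $\Omega_c$-conjunction, and hence so is $F$. Moreover,
$F\rho$ is irreducible, and it is $B$-consistent because $\gamma$ solves
$D$. For each variable $y$ of $F$ with finite sort, let $y\tau$ be the
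irreducible representative of $y\rho$. Then $y\tau=_B y\rho$, so
$F\tau\rho=_B F\rho$. A redex in $F\tau$, or a disequality with
$B$-equal sides, would persist in the instance $F\tau\rho$. Hence
$F\tau$ has neither, and passes the test. \qed
\end{proof}

\noindent{\bf Arbitrary QF Formulas.}
Call a QF formula \emph{plain} if it has no variable of sort $\Pred$ and
every atom mentioning $\Pi$ has the form $p(\bar t)=\true$. The encoding
of any ordinary QF first-order formula with predicates is plain.

\begin{proposition}\label{plain}
Assume (1)--(3). No run on a plain formula is stuck, and every QF
$\Sigma$-formula can be effectively turned into an equisatisfiable plain
one.
\end{proposition}

\begin{proof}
Plainness is preserved by instantiating variables of data sorts, by
adding the constraints $C_j$, and, by Lemma~\ref{pred}(a,b), by
normalizing. This proves the first claim.

For the second, replace each variable of sort $\Pred$ by $q(\bar y)$,
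where $q$ is an operator with result sort $\Pred$ (possibly $\true$) and
$\bar y$ are fresh variables of its argument sorts. Take the disjunction
over all choices. Every ground term of sort $\Pred$ is an instance of
some $q(\bar y)$, so the result is equisatisfiable. Next replace each
atom $p(\bar s)=b$, with $p\in\Pi$ and $b$ other than $\true$, by
\[
(p(\bar s)=\true\wedge b=\true)\;\vee\;\bar s=\bar t ,
\]
where the second disjunct is present only if $b$ has the form
$p(\bar t)$. This formula implies the atom. Conversely, suppose the two
sides have a common value other than $\true$ under $\gamma$. By
Lemma~\ref{pred}(a,b) and $(\ast)$, $b$ is then some $p(\bar t)$, and
$p((\bar s\gamma)!)=_B p((\bar t\gamma)!)$. No axiom mentions $p$, and
an axiom with a variable $x$ of sort $\Pred$ as a side must be $x=x$. So
all non-trivial $B$-steps take place in the arguments, and $\gamma$
solves $\bar s=\bar t$. \qed
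\end{proof}

\begin{corollary}\label{decidable}
For every FVP decomposition $\cR$ satisfying (1)--(3), satisfiability
and validity of arbitrary QF $\Sigma$-formulas in $\CR$ are decidable,
whether or not $\Pred$ is finite in $\cR_c$.
\end{corollary}

\begin{proof}
Make the formula (for validity, its negation) plain, and apply
Theorem~\ref{correct}. \qed
\end{proof}

For decidability alone, Step~2 can be omitted. Given a plain
conjunction, expand all its literals $p(\bar t)\neq\true$ with
$p\in\Pi$ at the outset by Lemma~\ref{pred}(c), using fresh variables
for the existential quantifiers. Symbols of $\Pi$ then occur only in
equations, which Step~1 removes, and Step~3 finishes the computation.

\section{Related Work and Conclusions}
\label{related}

The procedure, the negative patterns, and Theorem~\ref{correct} are due
to Guti\'errez and Meseguer \cite{GM,GMreport}. Variants were introduced
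by Comon-Lundh and Delaune \cite{fvp}; we use the formulation of
Escobar, Sasse and Meseguer \cite{folding}. Compactness goes back to
Comon \cite{comon}. The combination of constructor variants,
instantiation of finite sorts, and compactness in Step~3 is Meseguer's
\cite{varsat}, and our argument for that step is a direct rendering of
his idea. Lemma~\ref{lift} is a form of \cite[Lemma~1]{GM} that also
records the substitution. Variant satisfiability has been implemented
\cite{metalevel}, studied for axioms with infinitary unification
\cite{wonderland}, and used in inductive theorem proving
\cite{inductive}.

Our reading of Step~2 also has precedents. Describing a complement by
explicit patterns was studied by Lassez and Marriott \cite{LM}, and
trading predicates for existentially quantified equations is in the
spirit of the descent maps of \cite{varsat}. When one side of an
equation is known to stay irreducible, it suffices to compute variants
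of the other side and unify modulo $B$. This is the variant-based
approach to \emph{asymmetric unification} of Erbatur et
al.~\cite{asymmetric}. Condition (3) supplies just this irreducibility
for $p(\bar t)=p(\bar v_j)$, at the normalized solutions of $C_j$.

In summary, under the hypotheses of \cite{GM} the first two steps of the
procedure are instances of one rule for solving equations, and the last
two rely on one lifting lemma. The same reading shows that the
elimination loop is not needed for decidability. With the translation to
plain formulas, conditions (1)--(3) on an FVP decomposition give
decidability for all QF formulas, with no assumption on the size of
$\Pred$.

\end{document}
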